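\documentclass{article}
\usepackage[top=1in, bottom=1in, left=1.5in, right=1.5in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Nearly stable marriage rules that are robust to entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent One new agent can change every partner in the unique stable matching of a marriage market. We show that a randomized rule can avoid this if it may leave out an $\varepsilon$ fraction of the agents and match the rest in an exactly stable way. For each $\varepsilon$ and $s$ we construct such a rule under which, with the random seed held fixed, the entry or exit of any given agent changes more than $s$ assignments with probability $O(\varepsilon^{-4}s^{-1}\log s)$. The bound holds for all market sizes and all strict preferences. For small fixed $\varepsilon$, no bound that holds for all market sizes can improve on it by more than the logarithm. Randomization is necessary: for small $\varepsilon$ and large $n$, every deterministic rule of this kind lets one entrant change $0.8n$ assignments in some market with at most $n$ agents.
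\end{abstract}

\section{Introduction}

Stable matchings in the model of \citet{GS62} can react violently to who is present. \citet{AKL17} show that one extra agent transforms the stable matchings of a balanced random market. \citet{ST26} give the phenomenon a topological form. With finitely many types, they show that the correspondence from populations to stable matchings is discontinuous exactly where it is multi-valued.

We ask whether a clearinghouse has to live with this. The usual remedy for a discontinuous correspondence is to select from its values at nearby points. Accordingly, we let the clearinghouse leave out an $\varepsilon$ fraction of the agents, and we require an exactly stable matching of everyone else. We call the result \textbf{$\varepsilon$-stable}. With few types, the clearinghouse could round the type counts. The difficulty is a market in which every agent is different and preference lists are long, so that there is nothing to round. Our main result is that the effect of an entrant can still be confined, with probability close to one, to a number of agents that does not grow with the market. Informally:

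\begin{thm*}
For all $\varepsilon,\delta>0$ there are a number $s$ and a randomized rule with the following properties in every finite market with strict preferences. The outcome is always $\varepsilon$-stable. With the seed held fixed, the entry or exit of any given agent changes at most $s$ assignments, except with probability $\delta$. For small $\varepsilon$, no deterministic rule has these properties for any $s$ and any $\delta<1$.
\end{thm*}

In a market with $n$ agents, the rule runs deferred acceptance $O(\log n)$ times in expectation. We note what the theorem means in practice before turning to the model.

\paragraph*{Errors in the roster.}
Suppose that a participant was omitted from a match, or that a preference list was entered incorrectly. The clearinghouse can rerun the rule on the correct data with the same seed. It obtains exactly the outcome it should have obtained, and with probability close to one only a bounded number of participants are affected.

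\paragraph*{Positive implications.}
The rule has no memory. It sees only the current market, so it cannot protect incumbents by ignoring a newcomer. Robustness therefore does not require treating agents according to their order of arrival. Another choice of parameters bounds the \emph{expected} number of changes by $O(\sqrt{n}/\varepsilon^{2})$.

\paragraph*{Negative implications.}
The jumps in the stable matching correspondence can be made unlikely, but they cannot be removed. For small $\varepsilon$, there is a short sequence of entries along which \emph{every} choice of $\varepsilon$-stable matchings at some point rematches most of the market in a single step. A randomized rule can only make it uncertain where that step lies.

\vspace{\baselineskip}
The closest earlier result is due to \citet{FKPS10}. They stop deferred acceptance early and obtain an almost stable matching that responds locally to changes. This bounds the effect of an entrant when all lists have bounded length, and the bound grows with that length. \citet{OR15} and \citet{CC26} give fast distributed algorithms for long lists. They allow an $\varepsilon$ fraction of all acceptable pairs to block, which may involve every agent, and with long lists a bound on rounds does not by itself bound the number of agents affected. \citet{KMRW15} limit the influence of one student on admission cutoffs when capacities are large. \citet{BHN22} study the repair of a given matching after a change. Our measure of change is a form of the \emph{sensitivity} of \citet{VY21}, which \citet{YZ21} study for maximum matching. Perturbing the market in order to keep exact stability follows \citet{NV18}. For unrestricted lists, we know of no earlier $\varepsilon$-stable rule under which an entrant affects $o(n)$ agents.

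Three ideas in the proof have precedents. Rejection chains that are ended by fresh randomness appear in \citet{IM05}, where the randomness comes from preferences. Our Lemma~\ref{lem:sample} is a sampling lemma in the manner of \citet{Cl95} and \citet{KKT95}. Random acceptance thresholds are a standard device for replicable algorithms \citep{ILPS22}.

Section 2 sets out the model, and Section 3 collects the properties of deferred acceptance that we need. Section 4 proves the main theorems. Section 5 returns to the correspondence of \citet{ST26}.

\section{Model}

A \textbf{market} $X$ consists of finite sets of men and women, a set of \textbf{acceptable pairs} $(m,w)$, and for each agent a strict ranking of his or her acceptable partners (a \textbf{list}). Agents have names from a fixed countable set, and $|X|$ is the number of agents. For a set of agents $Z$, the market $X-Z$ is obtained by deleting $Z$ and keeping all other rankings.

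A \textbf{matching} $\mu$ is a set of disjoint acceptable pairs, which we call couples. An agent's \textbf{assignment} is his or her partner, or else being single, which is worse than any acceptable partner. An acceptable pair \textbf{blocks} $\mu$ if its members prefer each other to their assignments. A matching with no blocking pair is \textbf{stable}.

\begin{defn}
A matching $\mu$ is \textbf{$\varepsilon$-stable} in $X$ if there is a set $Z$ of at most $\varepsilon|X|$ agents, all single under $\mu$, such that $\mu$ is stable in $X-Z$.
\end{defn}

In particular, two matched agents never block an $\varepsilon$-stable matching.

\begin{defn}
A \textbf{rule} assigns a matching $\varphi(X,\omega)$ to each market $X$ and seed $\omega$. The seed is drawn from a distribution that does not depend on $X$. The rule is \textbf{$\varepsilon$-stable} if $\varphi(X,\omega)$ is $\varepsilon$-stable for every $X$ and every $\omega$. For an agent $a$ of $X$, let $D(X,a)$ be the number of agents other than $a$ whose assignments under $\varphi(X,\omega)$ and $\varphi(X-a,\omega)$ differ.
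\end{defn}

All probabilities are over the seed. The market $X$ and the agent $a$ are arbitrary, but they do not depend on the seed.

\begin{example}
\label{exa:ladder}
There are men $m_{1},\ldots,m_{q}$ and women $w_{1},\ldots,w_{q}$. All pairs are acceptable, and everyone prefers lower indices. The only stable matching pairs $m_{i}$ with $w_{i}$. If a man $m_{0}$ enters, the only stable matching pairs $m_{i-1}$ with $w_{i}$. Thus every exactly stable rule, randomized or not, has $D=2q$.
\end{example}

\begin{rem}
A change in the list of one agent is an exit followed by an entry. Bounds on $D$ therefore apply to such changes as well, at the cost of a factor of two.
\end{rem}

\section{Structure of deferred acceptance}

We use man-proposing deferred acceptance with a designated set of \textbf{stop pairs}. A man is \textbf{free} if no woman holds him, he has not been stopped, and he has not exhausted his list. In each step, some free man makes an \textbf{attempt} at the next woman on his list. If they form a stop pair, he is \textbf{stopped} and stays single. Otherwise he \textbf{proposes}, and she holds the best of her proposers so far. A \textbf{run} is a sequence of such steps. It is \textbf{complete} if no man is free at its end.

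\begin{lem}[\citealp{GS62,MW70,MW71}]
\label{lem:classic}
Suppose there are no stop pairs. All complete runs make the same proposals and end in the same matching. That matching is stable, and every man weakly prefers it to every other stable matching. All stable matchings leave the same agents single.
\end{lem}

Stop pairs amount to cutting each man's list just before his first stop pair. So with stop pairs too, the final matching, the proposals and the stopped men do not depend on the order of the steps.

A \textbf{chain} is a sequence of steps that begins with one free man and always continues with the man who has just been rejected. It ends when a man is stopped, a man exhausts his list, or a single woman receives a proposal. A run with $r$ free men can be completed by $r$ chains. Each chain stops at most one man or adds at most one matched woman, and not both. No matched woman ever becomes single.

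\begin{lem}
\label{lem:run}
(a) Suppose a complete run ends with matching $\mu$ and set of stopped men $S$. Each man outside $S$ proposed to exactly those women on his list whom he weakly prefers to his assignment, and $\mu$ is stable once $S$ is deleted.

(b) Erasing from a run all attempts at a set $B$ of women leaves a run of the market without $B$. The only men who become free are those held by, or stopped at, a woman in $B$.
\end{lem}
\begin{proof}
(a) A man outside $S$ is either held by the last woman he proposed to or has exhausted his list. Every woman he prefers to his assignment has rejected him, so she holds someone better.

(b) The other women receive the same proposals in the same order. Each remaining attempt is therefore made by a free man at the next woman on his reduced list.
\end{proof}

If every pair is a stop pair independently with probability $\tau$, a chain makes at most $1/\tau$ proposals on average. This confines the effect of a new man, but it may stop far too many men.

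\begin{example}
In Example~\ref{exa:ladder}, man $m_{i}$ makes $i$ proposals. If $\tau$ is fixed and $q$ is large, almost every man has a stop pair among his first $\sqrt{q}$ choices, so almost every man is stopped. Nearly all of the original proposals were hopeless, however. If they could be deleted in advance, few men would meet a stop pair.
\end{example}

We delete hopeless proposals by the following \textbf{pruning} operation, applied after a complete run. Some men are \textbf{witnesses}, and some women are \textbf{milestones}. If a witness $m$ proposed to a milestone $w$, he \textbf{notifies} $w$ and every woman before $w$ on his list. A woman notified by $m$ deletes her pairs with all the men she ranks below $m$.

\begin{lem}[Sampling]
\label{lem:sample}
Fix a complete run in a market with at most $n$ agents. Every notified woman is matched, and pruning deletes no couple. If each man is a witness and each woman is a milestone independently with probability $\rho$, then in expectation at most $n/\rho$ of the run's proposals survive pruning.
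\end{lem}
\begin{proof}
A man notifies only women he proposed to, and each of them holds him or someone better. This gives the first claim.

Call a proposal $(m,w)$ \emph{covered} if $m$ proposed to a milestone who is $w$ or comes after $w$ on his list. Read the proposals of $m$ from last to first. The uncovered ones are those read before the first milestone appears, so there are at most $1/\rho$ of them in expectation.

Now fix the milestones. Read the covered proposals to a woman $w$ from her best proposer to her worst. The first witness among these men notifies $w$, and all the later proposals are deleted. So at most $1/\rho$ covered proposals to $w$ survive in expectation. Sum over the men and the women.
\end{proof}

The point of the lemma is that pruning leaves $1/\rho$ proposals per agent, yet it depends only on the proposals from witnesses to milestones, which are a fraction $\rho^{2}$ of all proposals. After pruning we can afford stop pairs at a rate $\tau$ that is a small multiple of $\rho$. A chain of $1/\tau$ proposals alters the pruning with probability about $\rho^{2}/\tau$, which vanishes with $\rho$. Thus pruning makes short chains affordable, and short chains make pruning insensitive to entry. The rule alternates between the two at increasing rates.

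\section{Robustness}

Our first theorem is the positive result.

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every integer $s\geq2$ there is an $\varepsilon$-stable rule such that, for every market $X$ and agent $a$,
\[
\Pr\bigl(D(X,a)>s\bigr)\leq\frac{C\ln s}{\varepsilon^{4}s}.
\]
\item[(b)] For every integer $\bar{n}\geq1$ there is an $\varepsilon$-stable rule such that, for every market $X$ with $|X|\leq\bar{n}$ and every agent $a$,
\[
\E\,D(X,a)\leq\frac{C\sqrt{\bar{n}}}{\varepsilon^{2}}.
\]
\end{enumerate}
\end{thm}

The second shows that the exceptional event in (a) cannot be avoided.

\begin{thm}
\label{thm:lower}
There is an $n_{0}$ such that the following holds for all $n\geq n_{0}$ and $0\leq\varepsilon\leq10^{-5}$. For every $\varepsilon$-stable rule there are a market $X$ with $|X|\leq n$ and an agent $a$ such that
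\[
\Pr\bigl(D(X,a)\geq0.8n\bigr)\geq\frac{1}{2\varepsilon n+2}.
\]
In particular, if the rule is deterministic, then $D(X,a)\geq0.8n$.
\end{thm}

Take $n=2s$. For fixed $\varepsilon\in(0,10^{-5}]$, the best bound on $\Pr(D>s)$ that holds for all markets is then at least of order $1/s$ and at most of order $(\ln s)/s$.

\subsection{Proof of Theorem \ref{thm:main}}

We first construct a basic procedure that leaves out few agents in expectation. We then bound the effect of an entrant on it. Finally, we repeat the procedure so that the outcome is $\varepsilon$-stable for every seed.

Fix $\alpha,\rho\in(0,1]$. For $j=0,1,2,\ldots$ let
\[
\alpha_{j}=\alpha2^{-j},\qquad\rho_{j}=\rho8^{-j},\qquad\sigma_{j}=\alpha_{j}\rho_{j+1},\qquad\tau_{j}=\alpha_{j}\sigma_{j}=\alpha_{j}^{2}\rho_{j}/8.
\]
For each round $j$, the seed attaches the following labels to names, all independently.
\begin{center}
\begin{tabular}{lll}
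label & carried by & probability\\
\hline
witness & a man & $\rho_{j}$\\
milestone & a woman & $\rho_{j}$\\
gate & a woman & $\sigma_{j}$\\
scout & a man & $\tau_{j}$\\
trap & a pair & $\tau_{j}$
\end{tabular}
\end{center}
Traps are the random stop pairs of Section 3. Gates and scouts are needed because the entrant may be a woman whom many men approach, so that her traps stop many men at once. They serve to find and remove such women.

The rounds are played in \emph{decreasing} order of $j$, ending with round $0$. Round $j$ starts from a market $G_{j+1}$ and has three steps.
\begin{enumerate}
\item A man's \textbf{shortlist} consists of the women on his list in $G_{j+1}$ who come strictly before the first gate, or of his whole list if it has no gate. Let $B_{j}$ be the set of women on the shortlist of some scout. \textbf{Remove} them, and let $H_{j}=G_{j+1}-B_{j}$.
\item Complete a run on $H_{j}$ in which the stop pairs are the traps and the pairs that contain a gate. Let $\mu_{j}$ be the matching and $S_{j}$ the set of stopped men.
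\item Prune $H_{j}$ using this run and the witnesses and milestones of round $j$. The result is $G_{j}$.
\end{enumerate}
Step 1 removes no gate, so in Step 2 a man makes attempts only at his shortlist and his first gate.

The label probabilities are summable. Almost surely, then, no agent or pair of $X$ has a label in any sufficiently large round. A round without labels is ordinary deferred acceptance and leaves the market unchanged. We start from $X$ in any round beyond the last labeled one, and the choice does not matter. The output of the basic procedure is $\mu_{0}$.

Let $K_{j}$ be the set of women of $H_{j}$ who are single under $\mu_{j}$ and were notified in a round numbered $j$ or higher. By Lemma~\ref{lem:sample}, none of them was notified in round $j$ itself. Define
\[
Z_{j}=S_{j}\cup K_{j}\cup\bigcup_{i\geq j}B_{i}.
\]
The union is disjoint, and $Z_{j}$ is empty for large $j$.

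\begin{lem}
\label{lem:stable}
All agents in $Z_{0}$ are single under $\mu_{0}$, and $\mu_{0}$ is stable in $X-Z_{0}$.
\end{lem}
\begin{proof}
The first claim is immediate. Let $(m,w)$ be an acceptable pair of $X-Z_{0}$. If it belongs to $H_{0}$, it does not block, by Lemma~\ref{lem:run}(a). Otherwise it was deleted when $w$ was notified by some man $m'$ whom she prefers to $m$. Since $w\notin K_{0}$, she has a partner under $\mu_{0}$. That couple survived the notification, so she likes her partner at least as much as $m'$. Hence $(m,w)$ does not block.
\end{proof}

\begin{lem}
\label{lem:few}
If $|X|=n$, then $\E|Z_{0}|\leq12\alpha n$.
\end{lem}
\begin{proof}
Let $R_{j+1}$ be the set of proposals of round $j+1$ that survive in $G_{j+1}$. Let $A_{j}$ be the set of men who have a pair in $R_{j+1}$ that is a trap, or contains a gate, in round $j$. We claim that
\begin{equation}
|Z_{j}|\leq|Z_{j+1}|+2|A_{j}|+2|B_{j}|.\label{eq:account}
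\end{equation}

By Lemmas \ref{lem:run}(a) and \ref{lem:sample}, $\mu_{j+1}$ is a stable matching of $G_{j+1}-S_{j+1}$. Consider deferred acceptance on this market without stop pairs. By Lemma~\ref{lem:classic}, it matches the same women as $\mu_{j+1}$, and no man goes beyond his assignment under $\mu_{j+1}$. All its proposals therefore lie in $R_{j+1}$.

Order this run so that the men of $A_{j}$ do not move until no other man is free, and interrupt it at that moment. At most $|A_{j}|$ chains would complete it. So at most $|A_{j}|$ of the women matched under $\mu_{j+1}$ are single at the interruption.

By the definition of $A_{j}$, the interrupted run uses no trap or gate of round $j$. Erase its attempts at $B_{j}$. By Lemma~\ref{lem:run}(b), what remains is a run on $H_{j}$ with the stop pairs of round $j$, in which nobody has been stopped. Each free man belongs to $S_{j+1}\cup A_{j}$ or was held by a woman in $B_{j}$. Completing this run produces $\mu_{j}$ and $S_{j}$. Each chain stops at most one man, so
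\[
|S_{j}|\leq|S_{j+1}|+|A_{j}|+|B_{j}|.
\]
A woman in $K_{j}$ was notified in a round numbered $j+1$ or higher, and she was single at the interruption. Either she belongs to $K_{j+1}$, or she is one of the at most $|A_{j}|$ women identified above. Hence $|K_{j}|\leq|K_{j+1}|+|A_{j}|$. Adding the newly removed women gives (\ref{eq:account}).

The labels of round $j$ are independent of $R_{j+1}$ and $G_{j+1}$. By Lemma~\ref{lem:sample},
\[
\E|A_{j}|\leq(\sigma_{j}+\tau_{j})\,\E|R_{j+1}|\leq2\sigma_{j}n/\rho_{j+1}=2\alpha_{j}n.
\]
A shortlist has expected length at most $1/\sigma_{j}$, so $\E|B_{j}|\leq\tau_{j}n/\sigma_{j}=\alpha_{j}n$. Summing (\ref{eq:account}) over $j$ gives $\E|Z_{0}|\leq6n\sum_{j}\alpha_{j}=12\alpha n$.
\end{proof}

We now apply the basic procedure to $X$ and to $X-a$ with the same labels. Say that the two executions \textbf{agree} at the start of a round if, apart from $a$ and the pairs containing $a$, they have the same remaining pairs, the same removed women, and the same women notified so far.

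\begin{lem}
\label{lem:entry}
Condition on any labels of the rounds numbered above $j$ for which the executions agree at the start of round $j$. Condition also on $a$ not being a witness, milestone, gate or scout in round $j$. Then the same women other than $a$ are removed in round $j$. One of the two runs in Step 2 is obtained from the other by erasing any attempts at $a$ and then adding $r$ chains, with $N$ proposals in total, where
\[
\E\,r\leq2,\qquad\E\,N\leq2/\tau_{j},\qquad\E\,e^{\tau_{j}N/2}\leq3.
\]
The executions agree at the end of round $j$ with probability at least $1-2\rho_{j}^{2}/\tau_{j}$.
\end{lem}
\begin{proof}
Write $\tau=\tau_{j}$. Since $a$ is neither a gate nor a scout, the scouts are the same in both executions, and so are their shortlists apart from $a$. Thus the two versions of $H_{j}$ differ at most by $a$. There are three cases.
\begin{itemize}
\item \textbf{$a$ is a man.} Complete the run without him, and then let him move. Here $r\leq1$.
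\item \textbf{$a$ is a woman removed in this round or an earlier one.} The runs coincide, and $r=0$.
\item \textbf{$a$ is a woman who has not been removed.} Complete the run with her, and then erase the attempts at her. By Lemma~\ref{lem:run}(b), this frees at most her partner and the men stopped at her. Complete the run from there.
\end{itemize}

We check that $\E\,2^{r}\leq3$. This is clear unless $a$ is a woman who is still present at the start of the round. In that case fix the gates, and suppose that she is on $d$ shortlists. She escapes removal with probability $(1-\tau)^{d}$. If she does, then $r\leq1+t$, where $t$ is the number of traps among her pairs with these $d$ men. The traps are independent of the scouts, and $\E\,2^{t}=(1+\tau)^{d}$. Hence
\[
\E\,2^{r}\leq1+2(1-\tau)^{d}(1+\tau)^{d}\leq3.
\]
Since $r\leq2^{r}-1$, we also have $\E\,r\leq2$.

Next, fix the gates and scouts, and reveal whether a pair is a trap only when it is attempted. The first of the two runs determines $r$. Each attempt in the added chains concerns a pair that has not been attempted before. It is therefore a trap with probability $\tau$, whatever has been revealed, and a trap ends the chain. So, given the first run, $N$ is stochastically dominated by a sum of $r$ independent copies of a variable $\Gamma$ with $\Pr(\Gamma\geq i)=(1-\tau)^{i}$ for $i\geq0$. We have $\E\,\Gamma\leq1/\tau$. Also
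\[
(1-\tau)e^{\tau/2}\leq\frac{1-\tau}{1-\tau/2}\leq1-\frac{\tau}{2},\qquad\text{so}\qquad\E\,e^{\tau\Gamma/2}=\frac{\tau}{1-(1-\tau)e^{\tau/2}}\leq2.
\]
It follows that $\E\,N\leq2/\tau$ and $\E\,e^{\tau N/2}\leq\E\,2^{r}\leq3$.

Steps 1 and 2 do not use the witnesses or milestones of round $j$. The probability that one of the $N$ added proposals goes from a witness to a milestone is therefore at most $\rho_{j}^{2}\,\E\,N$. Suppose that none does. Since $a$ is not a milestone, the two runs then have the same proposals from witnesses to milestones. Every woman other than $a$ is notified by the same men in both, and agreement persists.
\end{proof}

Call the labels \textbf{good} if the executions agree at the start of round $0$ and $a$ is not a witness, milestone, gate or scout in round $0$. For good labels, let $r$ and $N$ be the quantities of Lemma~\ref{lem:entry} for round $0$. Let $z$ and $z'$ be the values of $|Z_{0}|$ for $X$ and $X-a$.

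\begin{lem}
\label{lem:good}
The labels are good with probability at least $1-35\rho/\alpha^{2}$. If they are good, then at most $3N+1$ agents other than $a$ have different assignments in the two outputs, and $|z-z'|\leq2r+1$.
\end{lem}
\begin{proof}
The executions agree in all sufficiently large rounds. In round $j$, agent $a$ carries a label with probability at most $2\rho_{j}$. By Lemma~\ref{lem:entry} and a union bound, the labels fail to be good with probability at most
\[
\sum_{j\geq0}\left(2\rho_{j}+\frac{2\rho_{j}^{2}}{\tau_{j}}\right)=\sum_{j\geq0}\left(2\rho8^{-j}+\frac{16\rho}{\alpha^{2}}2^{-j}\right)\leq\frac{35\rho}{\alpha^{2}}.
\]

Suppose they are good. A woman other than $a$ changes her assignment only if she receives one of the $N$ added proposals. A man other than $a$ changes his assignment only if, in one of the two outputs, he is matched to such a woman or to $a$. This accounts for at most $N+2N+1$ agents.

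Apart from $a$, the executions have the same removed women and the same women notified before round $0$. If $a$ is a woman, erasing her takes at most $r+1$ agents out of $Z_{0}$, provided that we count in $r$ every man who was held by her or stopped at her. We do so, regarding the chain of a man whose remaining list is empty as a chain with no steps. The bound $r\leq1+t$ used in Lemma~\ref{lem:entry} counts all these men. Each of the $r$ chains then changes $|Z_{0}|$ by at most one.
\end{proof}

It remains to turn the bound of Lemma~\ref{lem:few} into one that holds for every seed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha=\varepsilon/48$. The seed consists of independent \textbf{trials} $1,2,\ldots$ Each trial has its own labels and an independent threshold $\xi$, uniform on $[\varepsilon/2,\varepsilon]$. A trial is \textbf{accepted} in $X$ if the basic procedure gives $|Z_{0}|\leq\xi|X|$. The rule outputs $\mu_{0}$ from the first accepted trial.

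By Lemma~\ref{lem:few} and Markov's inequality, each trial is accepted with probability at least $1/2$. On the null set of seeds for which the output is undefined, we output the man-optimal stable matching. By Lemma~\ref{lem:stable}, the rule is $\varepsilon$-stable.

Fix $X$ and $a$, and let $n=|X|\geq2$. Say that a trial \textbf{fails} if its labels are not good, or if it is accepted in exactly one of $X$ and $X-a$. For good labels, Lemma~\ref{lem:good} and $z'\leq n-1$ give
\[
\left|\frac{z}{n}-\frac{z'}{n-1}\right|\leq\frac{|z-z'|+1}{n}\leq\frac{2r+2}{n}.
\]
The threshold has density $2/\varepsilon$, and $\E\,r\leq2$ given good labels. So a trial fails with probability at most
\[
\beta=\frac{35\rho}{\alpha^{2}}+\frac{12}{\varepsilon n}.
\]

Let $T$ be the first trial accepted in $X$. If none of the trials $1,\ldots,T$ fails, then $T$ is also the first trial accepted in $X-a$. In that case $D\leq3N+1$, where $N$ belongs to trial $T$, and $D>s$ implies $N\geq s/3$. In every case $D<n$. The event $T\geq t$ is independent of trial $t$, and $\sum_{t\geq1}\Pr(T\geq t)\leq2$. Summing over trials and using Lemma~\ref{lem:entry}, we obtain
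\begin{align}
\Pr(D>s) & \leq2\beta+6e^{-\tau_{0}s/6},\label{eq:tail}\\
\E\,D & \leq2\beta n+12/\tau_{0}+2,\label{eq:mean}
\end{align}
where $\tau_{0}=\alpha^{2}\rho/8$.

For (a), let $\rho=48\ln s/(\alpha^{2}s)$. If this exceeds one, then for a large enough $C$ so does the claimed bound, and any stable rule will do. Otherwise $e^{-\tau_{0}s/6}=1/s$. We may assume $n>s$, since $D<n$. Then (\ref{eq:tail}) gives
\[
\Pr(D>s)\leq\frac{3360\ln s}{\alpha^{4}s}+\frac{24}{\varepsilon s}+\frac{6}{s}.
\]

For (b), let $\rho=1/\sqrt{\bar{n}}$. Then (\ref{eq:mean}) gives $\E\,D\leq166\sqrt{\bar{n}}/\alpha^{2}+24/\varepsilon+2$.
\end{proof}

\begin{rem}
Some agent or pair has a label in a round numbered $j$ or higher with probability $O(n^{2}8^{-j})$. A trial therefore has $O(\log n)$ rounds in expectation, and the rule uses at most two trials in expectation. Each round is one run of deferred acceptance and a few passes over the lists.
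\end{rem}

\subsection{Proof of Theorem \ref{thm:lower}}

We use a market in which the two sides have opposed interests. In any $\varepsilon$-stable matching, nearly all couples turn out to strike almost the same compromise. A few entries move that compromise a long way, so one of them must move it abruptly.

\begin{lem}
\label{lem:grades}
Let $q$ be large and $L=\lfloor q/1000\rfloor$. The pairs formed by $q$ men and $q$ women can be given grades in $\{1,\ldots,L\}$ so that:
\begin{enumerate}
\item[(i)] every grade occurs between any set of at least $q/20$ men and any set of at least $q/20$ women;
\item[(ii)] each man has at least $q/4$ pairs of grade above $2L/3$, and each woman has at least $q/4$ pairs of grade at most $L/3$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose the grades independently and uniformly. Property (i) fails with probability at most $L4^{q}e^{-q^{2}/(400L)}\leq L4^{q}e^{-2.5q}$, which tends to zero. Each of the $2q$ counts in (ii) is binomial with mean $(1/3+o(1))q$. By Hoeffding's inequality, (ii) also fails with probability tending to zero.
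\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q=\lfloor n/2\rfloor$, and take the grades of Lemma~\ref{lem:grades}. All pairs are acceptable. Men prefer lower grades and women prefer higher grades, with ties broken arbitrarily. Let $h=\lfloor2\varepsilon q\rfloor+1$. For large $q$ we have $3h\leq q/50$ and $2h<L/3-1$.

Fix $q-h$ of the women. For $i=0,\ldots,2h$, let $X_{i}$ consist of these women and the first $q-2h+i$ men. Fix a seed, and let $\nu_{i}$ be the rule's output on $X_{i}$. It is stable after fewer than $h$ single agents are left out. Since all pairs are acceptable, it has at least $q-3h\geq0.98q$ couples.

Let $b=\lceil q/20\rceil$, and let $\theta_{i}$ be the $b$th smallest grade among the couples of $\nu_{i}$. Fewer than $b$ couples have grade below $\theta_{i}$. We claim that fewer than $b$ couples have grade $\theta_{i}+2$ or more. Otherwise, apply (i) to the men of those couples and the women of the couples with grade at most $\theta_{i}$. This gives a pair of grade $\theta_{i}+1$. Its members are matched and prefer each other to their partners, a contradiction.

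In $X_{0}$ there are $h$ more women than men, so some woman $w$ is single and not left out. By (ii), at least $q/4-3h\geq b$ matched men have a pair with $w$ of grade at most $L/3$. None of them blocks with $w$, so their own couples have grade at most $L/3$. Hence $\theta_{0}\leq L/3$.

In $X_{2h}$ there are $h$ more men than women. The symmetric argument gives at least $b$ couples of grade above $2L/3$. By the claim, $\theta_{2h}+1>2L/3$.

Thus $\theta_{2h}-\theta_{0}>2h$, and there is an $i$ with $\theta_{i+1}\geq\theta_{i}+2$. A couple common to $\nu_{i}$ and $\nu_{i+1}$ has grade below $\theta_{i+1}$ or at least $\theta_{i}+2$. There are at most $2(b-1)<q/10$ such couples. So at least $0.88q$ couples of $\nu_{i}$ are separated, and at least $1.76q\geq0.8n$ agents change their assignments.

For every seed, this happens at one of the $2h$ entries. For one of the entries, it therefore happens with probability at least $1/(2h)\geq1/(2\varepsilon n+2)$.
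\end{proof}

\section{Approximate selections from the stable matching correspondence}

In the model of \citet{ST26} there are finitely many types, each with strict preferences over the types on the other side and being single. An aggregate matching $Q$ records how much of each type of man is matched to each type of woman. For a vector $k$ of type counts, $f(k)$ is the set of stable aggregate matchings. We allow counts to be zero, and we write $\|Q\|_{1}$ for the sum of the absolute entries over pairs of types.

Robustness II of \citet{ST26} shows that $f$ can lose some of its values under arbitrarily small relative changes in $k$. Theorem~\ref{thm:main} gives a random selection from nearby values of $f$ that rarely moves much, with constants that do not depend on the number of types.

\begin{cor}
Fix $\varepsilon\in(0,1)$, an integer $s\geq2$, and any finite set of types with strict preferences. There is a random map $k\mapsto(k',Q(k))$ on count vectors such that, for every seed,
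\[
0\leq k'\leq k,\qquad\|k-k'\|_{1}\leq\varepsilon\|k\|_{1},\qquad Q(k)\in f(k').
\]
Moreover, for every $k$ and every type $i$, with $e_{i}$ the corresponding unit vector,
\[
\Pr\bigl(\|Q(k+e_{i})-Q(k)\|_{1}>s\bigr)\leq\frac{C\ln s}{\varepsilon^{4}s}.
\]
\end{cor}
\begin{proof}
Name the agents of type $i$ as $(i,1),\ldots,(i,k_{i})$. A pair is acceptable if the two types are acceptable to each other, and ties within a type are broken by index. Apply the rule of Theorem~\ref{thm:main}(a). Let $k'$ count the agents who are not left out, and let $Q(k)$ count the couples by type. A blocking pair of types would yield a blocking pair of these agents, so $Q(k)\in f(k')$.

Consider the couples that belong to exactly one of the two outputs. Each of the $D$ agents whose assignment changes is in at most two of them, and the entrant is in at most one. So there are at most $D$ such couples, and $\|Q(k+e_{i})-Q(k)\|_{1}\leq D$.
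\end{proof}

The same device covers college admissions with responsive preferences, by treating each seat as an agent. The rule then leaves out at most an $\varepsilon$ fraction of the students and seats taken together, and the bounds apply to the addition of one student or one seat.

\section{Conclusion}

Exact stability allows one agent to rearrange a whole market. So does every deterministic rule that may leave out only a sufficiently small fraction of the agents. A randomized rule with the same allowance confines the effect of an entrant, with probability close to one, to a number of agents that is independent of the size of the market and of preferences.

Some questions remain. We do not claim that the factor $\varepsilon^{-4}$ is optimal. Our rule bounds the total number of agents left out, but not the chance that a particular agent is among them. Finally, the rule depends on the target $s$. A single rule with a tail of order $(\ln s)/s$ for all $s$ would reduce the expected number of changes from order $\sqrt{n}$ to order $\ln^{2}n$, and we do not know whether one exists.

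\begin{thebibliography}{99}

\bibitem[Ashlagi et~al.(2017)]{AKL17}
I. Ashlagi, Y. Kanoria, and J. D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy} 125, 2017.

\bibitem[Boehmer et~al.(2022)]{BHN22}
N. Boehmer, K. Heeger, and R. Niedermeier. Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets. \emph{AAAI}, 2022.

\bibitem[Chang and Chatterjee(2026)]{CC26}
Y.-J. Chang and K. Chatterjee. A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102, 2026.

\bibitem[Clarkson(1995)]{Cl95}
K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42, 1995.

\bibitem[Flor\'een et~al.(2010)]{FKPS10}
P. Flor\'een, P. Kaski, V. Polishchuk, and J. Suomela. Almost stable matchings by truncating the Gale--Shapley algorithm. \emph{Algorithmica} 58, 2010.

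\bibitem[Gale and Shapley(1962)]{GS62}
D. Gale and L. S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

\bibitem[Immorlica and Mahdian(2005)]{IM05}
N. Immorlica and M. Mahdian. Marriage, honesty, and stability. \emph{SODA}, 2005.

\bibitem[Impagliazzo et~al.(2022)]{ILPS22}
R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem[Kannan et~al.(2015)]{KMRW15}
S. Kannan, J. Morgenstern, A. Roth, and Z. S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). \emph{SODA}, 2015.

\bibitem[Karger et~al.(1995)]{KKT95}
D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{Journal of the ACM} 42, 1995.

\bibitem[McVitie and Wilson(1970)]{MW70}
D. G. McVitie and L. B. Wilson. Stable marriage assignment for unequal sets. \emph{BIT} 10, 1970.

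\bibitem[McVitie and Wilson(1971)]{MW71}
D. G. McVitie and L. B. Wilson. The stable marriage problem. \emph{Communications of the ACM} 14, 1971.

\bibitem[Nguyen and Vohra(2018)]{NV18}
T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review} 108, 2018.

\bibitem[Ostrovsky and Rosenbaum(2015)]{OR15}
R. Ostrovsky and W. Rosenbaum. Fast distributed almost stable matchings. \emph{PODC}, 2015.

\bibitem[Sandholtz and Tai(2026)]{ST26}
W. Sandholtz and A. Tai. Continuity of stable marriage correspondences. arXiv:2610.17460, 2026.

\bibitem[Varma and Yoshida(2021)]{VY21}
N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. \emph{SODA}, 2021.

\bibitem[Yoshida and Zhou(2021)]{YZ21}
Y. Yoshida and S. Zhou. Sensitivity analysis of the maximum matching problem. \emph{ITCS}, 2021.

\end{thebibliography}
\end{document}
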